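# Sharp Stability Thresholds for Semi-Gradient Learning of Entangled Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Entangled bisimulation (Bertran et al., 2022) drives two states with the same noise to obtain an unbiased target for a bisimulation metric, and fits a distance to this target by semi-gradient updates. We show that unbiasedness cannot be strengthened to a learning guarantee. We study the expected update with an exact model, stationary on-policy states and small steps. For every discount $c\in(0,1)$, we construct an MDP whose metric is exactly a weighted $\ell_1$ distance, but in which the learned nonnegative weights, started near zero, converge to a distance that depends only on distractors. The weights can diverge when $c>2\sqrt2-2\approx0.828$, and they stay bounded in every MDP with bounded data when $c<2\sqrt2-2$. This threshold comes from a sharp inequality for distances of negative type. We also determine the cost of a repair. With one-step targets and an exactly representable metric, advancing each training pair for a geometric number of entangled steps guarantees convergence if and only if the continuation probability is at least $c^2$. No law for the number of steps works with mean $o(1/(1-c))$.

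## 1. Introduction

A bisimulation metric compares states by their future rewards or actions, so a representation that reproduces it can ignore irrelevant parts of an observation. In practice the metric is learned like a value function. One samples two states, simulates their successors, and moves the predicted distance towards a bootstrapped target.

Bertran et al. (2022) observed that independently simulated successors bias this target, and proposed sharing the action and transition noise. They proved that the resulting *entangled* target is exact when transitions are coordinate independent and the metric is a nonnegative combination of powers of coordinate differences. They then used it as a value-learning objective, on pairs obtained by permuting a batch.

In this work, we ask how far that exactness carries over to learning. Permuting a batch produces independent states, while shared noise produces dependent successors. The update is therefore off-policy on pairs, even when each state is on-policy. The geometry of the distance limits how much this mismatch can inflate the learned metric, and we find the exact limit for $\ell_1$. That geometry does not prevent the update from selecting the wrong coordinates, at any discount.

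## 2. Related Work

Bisimulation metrics for MDPs are due to Ferns et al. (2004), and their on-policy form to Castro (2020). Sampled versions are used by Zhang et al. (2021), Agarwal et al. (2021) and Castro et al. (2021). Kemertas and Aumentado-Armstrong (2021) observe exploding embeddings and trace them to an unconstrained approximate forward model. Pavse et al. (2024) experimentally study divergence of semi-gradient similarity learning on hand-designed offline datasets. Our examples involve neither model error nor off-policy states. Li and Anantharam (2019) study how far shared noise can be from optimal transport. In our examples the transition coupling is optimal.

Linear temporal-difference (TD) learning converges on-policy and can diverge off-policy (Baird, 1995; Tsitsiklis and Van Roy, 1997). With arbitrary features and sampling laws, divergence is possible at every positive discount. Here the features are distances and the algorithm fixes the sampling law, so those examples do not apply, and a positive threshold appears.

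We borrow three arguments. The homogeneity argument in Theorem 4.3 follows Brandfonbrener and Bruna (2020). The sufficiency half of Theorem 6.3 is the emphatic-weighting argument of Sutton et al. (2016) and Hallak et al. (2016). The case $p\ge2$ of Theorem 4.2 follows from an inequality of Naor and Oleszkiewicz (2019), and its extremal example adapts their use of disjointly supported signs. Our main contributions are the negative-type inequality and the construction in Section 5.

## 3. Contributions

All three results concern the expected update, with an exact model and stationary on-policy states.

- We find the discount below which a homogeneously parametrized distance cannot blow up. It is $2\sqrt2-2$ for $\ell_1$ and for negative type, $2^{2/p-1}$ for $\ell_p$ with $p\ge2$, and $1/2$ for general metrics.
- We construct MDPs satisfying the tightness hypotheses of Bertran et al. in which the learned $\ell_1$ weights discard every relevant coordinate. This happens at every discount, and multi-step targets do not prevent it.
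- For one-step targets, we determine how deep into the entangled chain training pairs must be sampled to guarantee convergence. The answer is exact for geometric depths, and within a factor $4+o(1)$ for arbitrary depths as $c\to1$.

## 4. Preliminaries

### 4.1. Entangled Bisimulation

Fix an MDP and a policy with stationary state law $\mu$. Write one step as $z_+=\Phi(z,\xi)$, where $\xi$ collects the action and transition noise and is independent of $z$. The *entangled chain* $(z_t,z'_t)$ uses the same $\xi$ in both components. Its operator is

$$Qd(z,z')=\mathbb E_\xi\, d\big(\Phi(z,\xi),\Phi(z',\xi)\big).$$

Let $G\ge0$ compare two state-action pairs, for example $G=|R(z,a)-R(z',a')|$. Let $G_t$ be its value at time $t$, and let $g(z,z')$ be its mean given the states. For a discount $c\in(0,1)$, the entangled metric solves

$$d^*=g+cQd^*.$$

Theorem 4.8 of Bertran et al. (2022) says that $d^*$ agrees with the metric defined by optimal transport of the transitions when two conditions hold. The transitions must be coordinate independent, and $d^*$ must have the form

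$$d_w(z,z')=\sum_{i,j}w_{ij}|z_i-z'_i|^j,\qquad w_{ij}\ge0. \tag{1}$$

We analyze their learning rule together with two natural extensions. Draw $z_0,z_0'\sim\mu$, a *warm-up* $\sigma\ge0$ and a *look-ahead* $\tau\ge1$, all independently. Here $\sigma$ and $\tau$ are integer valued. Run the entangled chain, and at iteration $n$ set

$$\delta=\sum_{t=0}^{\tau-1}c^tG_{\sigma+t}+c^\tau d_{\theta_n}(z_{\sigma+\tau},z'_{\sigma+\tau})-d_{\theta_n}(z_\sigma,z'_\sigma),$$

$$\theta_{n+1}=\Pi_\Theta\Big(\theta_n+\eta_n\,\mathbb E\big[\delta\,\nabla_\theta d_{\theta_n}(z_\sigma,z'_\sigma)\big]\Big). \tag{2}$$

The map $\Pi_\Theta$ is Euclidean projection onto a closed convex cone $\Theta$, which for (1) is the nonnegative orthant. The case $\sigma=0$, $\tau=1$ is the expected projected gradient step on the stop-gradient loss in their Algorithm 1.

We write $\bar c=\mathbb E c^\tau$. Step sizes are always positive with $\sum_n\eta_n=\infty$. They are *small* if they lie below a constant that depends on the instance. Unsubscripted $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu\otimes\mu)$, and $|\cdot|$ is the Euclidean or Hilbert norm.

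### 4.2. Expansion under Entangled Sampling

With independent noise, the pair operator would be a contraction on $L^2(\mu\otimes\mu)$. The following constant measures what sharing the noise costs.

**Definition 4.1.** The **expansion** of a class $\mathcal D$ of distances is

$$\kappa(\mathcal D)=\sup\frac{\langle d,Qd\rangle}{\|d\|^2}.$$

The supremum is over all $\Phi$ with a stationary law $\mu$, and all $d\in\mathcal D$ with $0<\|d\|<\infty$.

The class $\ell_p$ consists of the distances $\|h(z)-h(z')\|_p$, with $h$ any measurable finite-dimensional encoder. A distance has *negative type* if it equals $|\varphi(z)-\varphi(z')|^2$ for a measurable map $\varphi$ into a separable Hilbert space. This class contains $\ell_p$ for $1\le p\le2$ (Schoenberg, 1938), the cosine distance, and (1) with exponents $j\le2$.

**Theorem 4.2.** *The expansion takes the values in Table 1. Every square-integrable distance in these classes also satisfies $\|Qd\|\le2\|d\|$.*

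| Class | $\kappa$ | Threshold $1/\kappa$ |
|---|---|---|
| $\ell_1$; negative type | $(1+\sqrt2)/2$ | $2\sqrt2-2$ |
| $\ell_p$, $1<p<2$ | in $(1,(1+\sqrt2)/2]$ | in $[2\sqrt2-2,1)$ |
| $\ell_p$, $2\le p<\infty$ | $2^{1-2/p}$ | $2^{2/p-1}$ |
| $\ell_\infty$; all pseudometrics | $2$ | $1/2$ |

*Table 1. Expansion and discount threshold. Among the $\ell_p$ classes, only $\ell_2$ has threshold $1$.*

Call a parametrization *homogeneous* if $\theta\cdot\nabla_\theta d_\theta=d_\theta$. This holds for (1). It also holds, with any choice of subgradient, for the last linear layer of an encoder followed by a norm.

**Theorem 4.3.** *Let $\sigma=0$, and let $d_\theta$ be a homogeneous parametrization within a class of Table 1. Suppose that $\mathbb E|\nabla_\theta d_\theta(z_0,z_0')|^2\le L^2$ and $\mathbb E(\sum_{t<\tau}c^tG_t)^2\le C^2$. If $\Delta=1-\kappa\bar c>0$ and $\eta_n\le\Delta/(20L^2)$, then for every $T\ge1$,*

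$$\frac{\sum_{n<T}\eta_n\|d_{\theta_n}\|^2}{\sum_{n<T}\eta_n}\le\frac{3C^2}{\Delta^2}+\frac{2|\theta_0|^2}{\Delta\sum_{n<T}\eta_n}.$$

*If also $\|d_\theta\|\ge b|\theta|$ on $\Theta$ for some $b>0$, then $|\theta_n|\le\max\{|\theta_0|,\sqrt3\,C/(b\Delta)\}$ for all $n$.*

*Conversely, let $\sigma=0$, $\tau=1$ and $\kappa c>1$. There are a finite-state MDP and a distance $d$ in the class such that, for $d_\theta=\theta d$ with $\theta\ge0$, the iterates diverge from every $\theta_0>0$.*

The condition involving $b$ holds for nonnegative combinations of finitely many nonzero distances, because their inner products are nonnegative. Thus (1) with $j\le2$ and bounded data has bounded weights whenever $\bar c<2\sqrt2-2$. The proof works one update at a time, so the policy and lower encoder layers may change between updates, provided the hypotheses hold at each one.

## 5. Model Description

The converse above uses a single parameter and does not require $d^*$ to be representable. We now give an MDP in which every coordinate has its own weight and the tightness hypotheses hold. Its parameters are integers $N\ge2$ and $K\ge1$, numbers $\lambda,\iota\in(0,1)$, and a reward scale $S>0$.

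**States.** The underlying variables are a sign $s$, a vector $y\in\{\pm1\}^N$, and $N$ registers $\omega_i\in\{\pm1\}^K$. The state is $z=(x,y)\in\mathbb R^{2N}$, where

$$x_i=s\prod_{l=1}^K\omega_{il}+\iota\sum_{l=1}^K2^{-l}\omega_{il}. \tag{3}$$

The second term makes the model fully observed. The sign of $x_i$ gives the first term, the remainder gives $\omega_i$, and together they give $s$.

**Policy.** The action is a diagonal Gaussian vector in $\mathbb R^{2N+2}$ whose law does not depend on the state. By thresholding its coordinates, the environment reads the following independent variables:

- fair signs $b_0,\dots,b_N$;
- signs $\omega_1^{\rm new},\dots,\omega_N^{\rm new}$ of mean $\sqrt\lambda$;
- a uniform index $J\in\{1,\dots,N\}$.

**Transitions and reward.** Given the action, the transition is deterministic:

$$s\mapsto b_0s,\qquad y_j\mapsto b_jy_j,\qquad \omega_i\mapsto(\omega_{i2},\dots,\omega_{iK},\omega_i^{\rm new}).$$

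The reward is $R=(1-c)Sy_J$, and $G$ is the absolute reward difference. Under the stationary law all signs are independent, with $s$ and $y_j$ fair and $\omega_{il}$ of mean $\sqrt\lambda$. For $K=1$, successive on-policy states are independent.

**Distance.** We learn $w=(u,v)\ge0$ in

$$d_w(z,z')=\sum_{i=1}^Nu_i|x_i-x_i'|+\sum_{j=1}^Nv_j|y_j-y_j'|. \tag{4}$$

Write $U=\sum_iu_i$ and $V=\sum_jv_j$.

Entangled sampling gives both states the same action, so it preserves each $|y_j-y_j'|$. Hence

$$d^*(z,z')=\frac SN\sum_j|y_j-y'_j|.$$

The true weights $w^*$ are $u^*=0$ and $v_j^*=S/N$. Deterministic transitions are coordinate independent, so both tightness hypotheses hold. The block $x$ is a distractor, since it has no influence on the reward, the policy or $y$.

## 6. Results

The outcome of learning is governed by one number. Put $\lambda_t=\lambda^{\max(K-t,0)}$ and

$$\Gamma=\mathbb E\big[\lambda_\sigma\,(c^\tau\lambda_{\sigma+\tau}-\lambda_\sigma)\big]. \tag{5}$$

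**Theorem 6.1.** *Suppose that $\Gamma>0$. Take $N$ sufficiently large, and then $\iota$ sufficiently small. Run (2) on (4) with small steps, from any nonnegative weights with $V<S$. Then $v=0$ at all sufficiently late iterations. Moreover:*

1. *if $\Gamma\le1-\bar c$, then $u$ converges to a strictly positive vector;*
2. *if $\Gamma>1-\bar c$, then $U\to\infty$, geometrically if the steps are constant.*

The permitted initializations include zero and points arbitrarily close to $w^*$.

**Corollary 6.2.** *Let $c\in(0,1)$, and let $\tau$ have any law.*

1. *If $\sigma$ is bounded, then for some instance of Section 5 the iterates of Theorem 6.1 converge to a nonzero distance that depends only on the distractors.*
2. *If $\sigma=0$ and $\bar c>2\sqrt2-2$, then for some instance they diverge.*

Both parts apply to the original rule $\sigma=0$, $\tau=1$, and the second matches Theorem 4.3. The examples need not be large. At $c=0.99$, that rule diverges in six dimensions, with $N=3$, $K=1$, $\lambda=3/4$ and small $\iota$.

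A long look-ahead prevents blow-up, but neither look-ahead nor bounded warm-up guarantees the correct limit. An unbounded warm-up can.

Fix $\tau=1$. Call a law of $\sigma$ *safe* if (2) with small steps converges to $w^*$ from every initialization, in every instance with the following properties:

- $G$ is bounded, and $d_w=\sum_iw_i\phi_i$ with $w\ge0$;
- the finitely many distances $\phi_i$ are bounded and linearly independent in $L^2(\mu\otimes\mu)$;
- $d^*=d_{w^*}$ for some $w^*\ge0$.

**Theorem 6.3.** *For $\beta\in[0,1)$, the law $\mathbb P(\sigma=t)=(1-\beta)\beta^t$ is safe if and only if $\beta\ge c^2$. Every safe law satisfies*

$$\mathbb E\sigma\ge\frac{c^4}{2(1-c^4)}.$$

The choice $\beta=c^2$ has mean $c^2/(1-c^2)$. The optimal mean depth is therefore $\Theta(1/(1-c))$ as $c\to1$.

Finally, the failure comes from sharing the noise, and it also appears with sampled updates.

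**Lemma 6.4.**

1. *Let $K=1$, $\sigma=0$ and $\tau=1$, with $\iota$ sufficiently small. Keep the term $G$, but draw the two successors with independent noise. With small steps, the expected update then converges to weights with $U<V/(N\lambda^2)$.*
2. *In Theorem 6.1, start with $U>0$, use a constant step $\eta$, and replace the expectation in (2) by a fresh sample. With probability tending to one as $\eta\to0$, the iterates enter any prescribed neighbourhood of the incorrect limit in case 1, and exceed any prescribed bound in case 2.*

On the same MDP, the biased target puts almost all weight on the relevant coordinates when $N$ is large, while the unbiased target puts none there.

## 7. Discussion

Exactness of the entangled target does not imply that the metric can be learned from independently paired states. Two guarantees are available. Table 1 gives the discounts at which the learned distance stays bounded, and a sufficiently deep warm-up restores convergence for linear, exactly representable metrics.

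These are worst-case results about the bisimulation update alone. The counterexamples fix the policy and the latent coordinates. They do not describe a full agent trained with Adam and further losses, and they do not contradict the experiments of Bertran et al. We have not determined $\kappa(\ell_p)$ exactly for $1<p<2$, nor the behaviour at $\kappa\bar c=1$.

## A. Theorem Proofs

### Proof of Theorem 4.2

We first prove the upper bounds, and then give the examples. Write $(\cdot,\cdot)$ for the inner product of $L^2(\mu)$.

**Spectrum of a negative-type distance.** Let $d(z,z')=|\varphi(z)-\varphi(z')|^2$ with $\|d\|<\infty$. By Fubini's theorem, $\int|\varphi|^4d\mu<\infty$. Let $D$ be the operator on $L^2(\mu)$ with kernel $d$. With $k=|\varphi|^2$ and $Tf=\int f\varphi\,d\mu$, we have

$$D=k\otimes1+1\otimes k-2T^*T.$$

Since $\operatorname{tr}T^*T=\int k\,d\mu$, the operator $D$ is trace class and has trace zero. Its quadratic form is nonpositive on the hyperplane $\int f\,d\mu=0$, so it has at most one positive eigenvalue, counted with multiplicity. Splitting it into positive and negative parts gives

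$$D=\alpha\,e\otimes e-D_-,\qquad (e,e)=1,\qquad \operatorname{tr}D_-=\alpha\ge0.$$

Let $\alpha_-$ be the largest eigenvalue of $D_-$. Since $\|d\|^2$ is the sum of the squared eigenvalues of $D$,

$$\alpha^2+\alpha_-^2\le\|d\|^2\le2\alpha^2. \tag{6}$$

Put $\Psi(z,\xi)=\varphi(\Phi(z,\xi))$. The map $z\mapsto\Psi(z,\cdot)$ shows that $Qd$ has negative type. By stationarity and Jensen's inequality, this map has a finite fourth moment. The operator with kernel $Qd$ therefore has the same form, $D'=\alpha'e'\otimes e'-D'_-$, with $\operatorname{tr}D'_-=\alpha'$.

**Shared noise does not increase the positive eigenvalue.** Let $D_0$ have kernel $\mathbb E|\Psi(z,\xi)-\Psi(z',\xi')|^2$, with $\xi,\xi'$ independent. For $f\in L^2(\mu)$, put $W(\xi)=\int f(z)\Psi(z,\xi)\,d\mu(z)$. Expanding the squares gives

$$(f,D_0f)-(f,D'f)=2\big(\mathbb E|W|^2-|\mathbb EW|^2\big)\ge0.$$

For $z\sim\mu$, define $\tilde f(z_+)=\mathbb E[f(z)\mid z_+]$. Since $z_+\sim\mu$, we have $(\tilde f,\tilde f)\le(f,f)$. Independence of the two transitions gives

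$$(f,D_0f)=(\tilde f,D\tilde f)\le\alpha\,(f,f).$$

Hence $\alpha'\le\alpha$.

**The negative-type bound.** Since $D$ has spectrum in $[-\alpha_-,\alpha]$,

$$\langle d,Qd\rangle=\operatorname{tr}(DD')=\alpha'(e',De')-\operatorname{tr}(DD'_-)\le\alpha'(\alpha+\alpha_-)\le\alpha^2+\alpha\alpha_-.$$

As a quadratic form in $(\alpha,\alpha_-)$, the last expression has largest eigenvalue $(1+\sqrt2)/2$. By (6),

$$\langle d,Qd\rangle\le\frac{1+\sqrt2}{2}\|d\|^2.$$

Applying (6) to both operators also gives $\|Qd\|^2\le2\alpha'^2\le2\|d\|^2$.

**The other upper bounds.** For a pseudometric, take $z''\sim\mu$ independently of everything else. Then $d(z_+,z'_+)\le d(z_+,z'')+d(z'',z'_+)$, so $\|Qd\|\le2\|d\|$.

For $2\le p<\infty$, Naor and Oleszkiewicz (2019, Theorem 1.2) prove that

$$\mathbb E\|X-X'\|_p^2+\mathbb E\|Y-Y'\|_p^2\le2^{3-4/p}\,\mathbb E\|X-Y\|_p^2.$$

Here $X,Y$ are independent square-integrable $L_p$-valued random vectors, and $X',Y'$ are independent copies. Fix $\xi,\xi'$, and apply this to $X=h(\Phi(z,\xi))$ and $Y=h(\Phi(z',\xi'))$. Averaging over independent $\xi,\xi'$ gives

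$$2\,\mathbb E\,d(z_+,z'_+)^2\le2^{3-4/p}\|d\|^2.$$

By Jensen's inequality, $\|Qd\|\le2^{1-2/p}\|d\|$. In both cases, Cauchy–Schwarz gives the stated upper bound on $\kappa$.

**Examples for $1\le p<2$.** Use Section 5 with $K=1$ and $d=N^{-1/p}\|x-x'\|_p$. After one entangled step the registers agree, so $Qd=1-ss'$. As $N\to\infty$ and $\iota\to0$, the law of large numbers shows that

$$d-2^{1-1/p}(1-\lambda ss')^{1/p}\to0$$

in probability. All these variables are uniformly bounded. With $a^p=(1-\lambda)/(1+\lambda)$, we obtain

$$\frac{\langle d,Qd\rangle}{\|d\|^2}\to\frac{2^{1/p}(1+\lambda)^{1/p}}{(1+\lambda)^{2/p}+(1-\lambda)^{2/p}}=\frac{(1+a^p)^{1/p}}{1+a^2}.$$

This exceeds $1$ for small $a>0$. For $p=1$ and $a=\sqrt2-1$, it equals $(1+\sqrt2)/2$.

**Examples for $2\le p\le\infty$.** Let a state be an $N\times N$ matrix with one row of signs and zeros elsewhere. A uniformly random action moves that row to a chosen position and multiplies it coordinatewise by a chosen sign vector. The uniform law is stationary.

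Use the entrywise distance $d=N^{-1/p}\|z-z'\|_p\le2$. Independent states occupy different rows with probability $1-1/N$, so $d\to2^{1/p}$ in probability. Their entangled successors occupy the same row and differ in $\mathrm{Bin}(N,1/2)$ entries, so $Qd\to2^{1-1/p}$. The ratio tends to $2^{1-2/p}$. ∎

### Proof of Theorem 4.3

For each $t$, $Q^t$ is the shared-noise operator of the $t$-step chain, so Theorem 4.2 applies to it. Write $d=d_{\theta_n}$ and $\bar\delta=\mathbb E[\delta\mid z_0,z'_0]$. Averaging over $\tau$ gives

$$\langle d,\bar\delta\rangle\le C\|d\|-\Delta\|d\|^2,\qquad \|\bar\delta\|^2\le(C+3\|d\|)^2\le10(C^2+\|d\|^2).$$

Projection onto $\Theta$ does not increase the norm. By homogeneity and Cauchy–Schwarz,

$$|\theta_{n+1}|^2\le|\theta_n|^2+2\eta_n\langle d,\bar\delta\rangle+\eta_n^2L^2\|\bar\delta\|^2.$$

Using $2C\|d\|\le C^2/\Delta+\Delta\|d\|^2$, $10\eta_nL^2\le\Delta/2$ and $\Delta\le1$, we get

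$$|\theta_{n+1}|^2\le|\theta_n|^2+\frac{\eta_n\Delta}{2}\Big(\frac{3C^2}{\Delta^2}-\|d_{\theta_n}\|^2\Big).$$

Summing proves the first claim.

For the second, homogeneity gives $\|d_\theta\|\le L|\theta|$, so $b\le L$ unless $\Theta=\{0\}$. The last display then bounds $|\theta_{n+1}|^2$ by a convex combination of $|\theta_n|^2$ and $3C^2/(b\Delta)^2$.

For the converse, we need a finite-state example with $c\langle d,Qd\rangle>\|d\|^2$. The examples above provide one in every row of Table 1 where $\kappa$ is determined.

For $1<p<2$, start with any example satisfying the strict inequality. Approximate $h$ in $L^2(\mu)$ by a finite-valued encoder. By stationarity this changes $d$ and $Qd$ arbitrarily little in norm, so the inequality persists. Let $\bar z$ denote the encoded value of $z$. Build a chain on these values as follows. For each value $\bar z$ of positive mass, independently draw a representative from $\mu(\cdot\mid\bar z)$. Apply the same $\xi$ to all representatives, and encode the results. The encoded law is stationary. Both $\|d\|$ and $\langle d,Qd\rangle$ are unchanged, because pairs with equal encoded values have $d=0$. Regard the resulting random map as the action.

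In each case, $g\ge0$ gives

$$\theta_{n+1}\ge\big(1+\eta_n(c\langle d,Qd\rangle-\|d\|^2)\big)\theta_n,$$

so $\theta_n\to\infty$. ∎

### Proof of Theorem 6.1

The proof has four parts. We write out the update, compute its coefficients, show that $v$ vanishes, and identify the limit of $u$. The iteration is jointly homogeneous in $w$ and $S$, so take $S=1$. Put $q=1-\bar c$ and $Y=1-V$.

**The update.** Let $\phi_i^t$ be the value of $|x_i-x_i'|$ at time $t$, and let $\chi_j=|y_j-y_j'|$. The $\chi_j$ are constant in time, and are independent of $\sigma$, $\tau$ and all $\phi_i^t$. They satisfy $\mathbb E\chi_j=1$ and $\mathbb E\chi_j\chi_l=1+\mathbf 1_{j=l}$. Averaging over the reward indices replaces $\delta$ by

$$(1-c^\tau)\sum_j\Big(\frac1N-v_j\Big)\chi_j-\sum_lu_l\big(\phi_l^\sigma-c^\tau\phi_l^{\sigma+\tau}\big).$$

Define

$$m=\mathbb E\phi_1^\sigma,\qquad B=\mathbb E\big[\phi_1^\sigma-c^\tau\phi_1^{\sigma+\tau}\big],\qquad M_{il}=\mathbb E\big[\phi_i^\sigma(\phi_l^\sigma-c^\tau\phi_l^{\sigma+\tau})\big].$$

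The coordinates of $x$ are exchangeable, so $M$ has equal diagonal entries and equal off-diagonal entries. Its eigenvalue on $\mathbf 1^\perp$ is $M_{11}-M_{12}$. Its eigenvalue on $\mathbf 1$ is $NA$, where

$$A=M_{12}+\frac{M_{11}-M_{12}}N.$$

A step of size $\eta$ is

$$u^+=\big[u+\eta(qmY\mathbf 1-Mu)\big]_+,\qquad v_j^+=\big[(1-\eta q)v_j+\eta\zeta\big]_+, \tag{7}$$

where $\zeta=q(Y+1/N)-BU$.

**The coefficients.** First evaluate these expectations with $\iota=0$ in (3), keeping the same underlying signs. The fair sign $ss'$ is conserved. Register entries inserted after time zero agree in the two copies. In terms of the initial registers,

$$\phi_i^t=1-ss'\,\Omega_i^t,\qquad \Omega_i^t=\prod_{t<l\le K}\omega_{il}\omega'_{il}.$$

The processes $\Omega_i$ are independent of each other and of $ss'$. For $t\le t'$, we have $\mathbb E\Omega_i^t=\lambda_t$ and $\mathbb E\Omega_i^t\Omega_i^{t'}=\lambda_t/\lambda_{t'}\le1$. Therefore

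$$m=1,\qquad B=q,\qquad M_{12}=q-\Gamma,\qquad M_{11}=2-\bar c-\mathbb E\Big[c^\tau\frac{\lambda_\sigma}{\lambda_{\sigma+\tau}}\Big]\ge2q. \tag{8}$$

These values do not depend on $N$. Since $\Gamma>0$, for large $N$ we have

$$m>0,\qquad B>0,\qquad M_{11}>M_{12},\qquad A(1+1/N)<mB. \tag{9}$$

In addition, $A>0$ if $\Gamma\le q$, and $A<0$ for large $N$ if $\Gamma>q$. Restoring $\iota$ changes each $\phi_i^t$ by at most $2\iota$. All these strict inequalities therefore persist for small $\iota>0$. The rest of the proof uses only (9) and the sign of $A$.

**The relevant weights vanish.** Take every step $\eta$ to satisfy

$$\eta\max\{q(N+1),\ NA,\ M_{11}-M_{12}\}<1.$$

Summing (7) gives

$$U^+\ge(1-\eta NA)U+\eta NqmY,\qquad V^+\le\big[(1-\eta q)V+\eta\max(\zeta,N\zeta)\big]_+. \tag{10}$$

To check the second bound, note that no coordinate is clipped when $\zeta\ge0$. When $\zeta<0$, either $V^+=0$ or some coordinate receives the full increment $\eta\zeta$.

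With $V=1-Y$, the first right-hand side in (10) is nondecreasing in $U$ and $Y$, and the second is nonincreasing in both.

By (9), we may choose $\Lambda$ slightly larger than $q(1+1/N)/B$ so that

$$r=\min\Big\{B\Lambda-q\Big(1+\frac1N\Big),\ \frac{qm-A\Lambda}{\Lambda}\Big\}>0.$$

Suppose that, for some $h\in(0,1]$,

$$U\ge\Lambda h,\qquad Y\ge h. \tag{11}$$

By monotonicity, we may evaluate (10) at $(U,Y)=(\Lambda h,h)$. At that point $\zeta\le q(1-h)/N-rh$, so $\max(\zeta,N\zeta)\le q(1-h)-rh$. Hence

$$U^+\ge\Lambda(1+\eta r)h,\qquad V^+\le\big[1-(1+\eta r)h\big]_+.$$

Thus (11) holds after the step, with $h$ replaced by $\min\{1,(1+\eta r)h\}$.

Initially $Y>0$. If also $U>0$, then (11) holds for some $h$. If $U=0$, one step gives $U^+>0$ and $Y^+=(1-\eta q(N+1))Y>0$, so (11) holds after that step. Since $\sum_n\eta_n=\infty$, the value $h=1$ is reached after finitely many steps and then persists. From that point on, $v=0$.

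**The distractor weights.** Now $u^+=[u+\eta(qm\mathbf 1-Mu)]_+$. If $A>0$, this map fixes the positive vector $\frac{qm}{NA}\mathbf 1$. Its Lipschitz constant is at most $1-\eta\min\{NA,M_{11}-M_{12}\}$, so $u$ converges to that vector. If $A<0$, then (10) gives $U^+\ge(1+\eta N|A|)U$, so $U\to\infty$. ∎

### Proof of Corollary 6.2

For part 1, let $k$ be the largest value that $\sigma$ takes with positive probability, and set $K=k+1$. As $\lambda\to0$,

$$\Gamma=\mathbb P(\sigma=k)\,\bar c\,\lambda+O(\lambda^2).$$

Hence $0<\Gamma\le1-\bar c$ for small $\lambda$.

For part 2, take $K=1$, so that $\Gamma=\lambda(\bar c-\lambda)$. At $\lambda=\bar c/2$ this equals $\bar c^2/4$, which exceeds $1-\bar c$ exactly when $\bar c>2\sqrt2-2$.

For the six-dimensional example, (8) gives

$$A=1-c-\lambda(c-\lambda)+\frac{1-\lambda^2}{N}=0.01-0.18+\frac7{48}<0$$

at $\iota=0$. Thus (9) and $A<0$ hold for small $\iota$. ∎

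### Proof of Theorem 6.3

**Sufficiency.** Let $\beta\ge c^2$, and let $\rho$ be the law of $(z_\sigma,z_\sigma')$. Then $\rho=(1-\beta)\,\mu\otimes\mu+\beta\rho Q$. For bounded $f$, Jensen's inequality gives

$$c^2\|Qf\|_\rho^2\le\beta\|f\|_{\rho Q}^2=\|f\|_\rho^2-(1-\beta)\|f\|^2.$$

Consequently,

$$\langle f,f-cQf\rangle_\rho\ge\tfrac12\big(\|f\|_\rho^2-c^2\|Qf\|_\rho^2\big)\ge\tfrac{1-\beta}2\|f\|^2.$$

Since $d_{w^*}=g+cQd_{w^*}$, the expected direction in (2) is $-H(w-w^*)$, where $H_{il}=\langle\phi_i,\phi_l-cQ\phi_l\rangle_\rho$. By linear independence, there is $a>0$ with $\mathbf x^\top H\mathbf x\ge a|\mathbf x|^2$ for all $\mathbf x$. Projection is nonexpansive, so

$$|w_{n+1}-w^*|^2\le\big(1-2a\eta_n+\eta_n^2\|H\|_{\rm op}^2\big)|w_n-w^*|^2.$$

For small steps this gives convergence.

**Necessity.** For $\iota=0$ and weights of any sign, the moments computed in the proof of Theorem 6.1 give

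$$\|d_w\|^2=(U+V)^2+\lambda^{2K}U^2+(1-\lambda^{2K})|u|^2+|v|^2. \tag{12}$$

The features of (4) are therefore linearly independent for small $\iota$. By Theorem 6.1, a law is unsafe if $\Gamma>0$ for some $K$ and $\lambda$.

For $\tau=1$ and $\lambda<c$, equation (5) gives

$$\Gamma\ge\Big(\frac c\lambda-1\Big)\lambda^{2K}\,\mathbb P(\sigma<K)-(1-c)\,\mathbb P(\sigma\ge K). \tag{13}$$

For a geometric law with $\beta<c^2$, choose $\sqrt\beta<\lambda<c$. Since $\mathbb P(\sigma\ge K)=\beta^K$, the right-hand side is positive for large $K$.

Now consider any law with

$$\sum_{K\ge1}\mathbb P(\sigma\ge K)=\mathbb E\sigma<\frac{c^4}{2(1-c^4)}=\sum_{K\ge1}\frac{c^{4K}}2.$$

Some $K$ has $\mathbb P(\sigma\ge K)<c^{4K}/2$, and hence $\mathbb P(\sigma<K)>1/2$. Take $\lambda=c^2$ in (13). Since $1/c-1\ge1-c$, we get $\Gamma>0$. ∎

### Proof of Lemma 6.4

**Independent successors.** Rescale so that $(1-c)S=1$. For $K=1$, independent successors have law $\mu\otimes\mu$ whatever the current pair is. The expected direction is therefore $f-Hw$ for a fixed vector $f$, where $H$ is symmetric and

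$$w^\top Hw=\|d_w\|^2-c\,(\mathbb Ed_w)^2\ge(1-c)\|d_w\|^2.$$

At $\iota=0$, the matrix $H$ is positive definite by (12). Put $\nu=\lambda^2+(1-\lambda^2)/N$. For weights that are constant within each block, $Hw=f$ reads

$$1-(1-c)(U+V)=\nu U=\frac{V-1}N.$$

The solution has $U=a/\nu$ and $V=1+Na$, where

$$a=\frac{c}{1+(1-c)(N+1/\nu)}>0.$$

It is strictly positive and satisfies $U/V<1/(N\lambda^2)$. These properties and positive definiteness persist for small $\iota$. The projected iteration converges to this solution as in the preceding proof.

**Sampled updates.** Let $\hat w_n$ and $w_n$ be the sampled and expected iterates, and fix $T>0$. The sampled direction is bounded by a constant times $1+|w|$. Both sequences are therefore bounded for $n\le T/\eta$, uniformly in $\eta$.

A scalar recursion $w_{n+1}=[w_n+a_n]_+$ with partial sums $P_n=\sum_{k<n}a_k$ has the solution

$$w_n=\max\Big\{w_0+P_n,\ \max_{k\le n}(P_n-P_k)\Big\}.$$

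In each coordinate, the two sequences thus differ by at most twice the largest difference of their partial sums so far.

Let $F$ be the expected direction, which is affine. The difference of the partial sums is $\eta\sum_{k<n}(F(\hat w_k)-F(w_k))$ plus a martingale. By Doob's inequality, the maximum of this martingale over $n\le T/\eta$ is $O(\sqrt\eta)$ in $L^2$. Grönwall's inequality then gives

$$\max_{n\le T/\eta}|\hat w_n-w_n|\to0\quad\text{in probability as }\eta\to0.$$

When $U>0$ initially, the starting value of $h$ in (11) does not depend on $\eta$. The estimates in the proof of Theorem 6.1 then show that $w_n$ enters the prescribed neighbourhood, or exceeds the prescribed bound, with a fixed margin within $O(1/\eta)$ steps. Choosing $T$ accordingly proves the claim. ∎
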